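# Causal Bandits: Sharp Constants and Optimal Regret in Every Round

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how quickly a learner can find the best intervention on one of $N$ independent binary causes whose probabilities $\boldsymbol q$ are unknown. The known bounds on the simple regret are $\Omega(\sqrt{m/T})$ and $O(\sqrt{(m/T)\log(NT/m)})$, where $m$ counts rarely observed interventions. For rewards in $[0,1]$ we show that the minimax simple regret is

$$\Big(1+O\big((m/\lambda)^{1/3}+\lambda/T\big)\Big)\sqrt{\frac{\lambda}{2T}},$$

where $\lambda(\boldsymbol q)$ solves a scalar equation. This identifies the leading constant wherever the old lower bound is not tight in order. We also give a horizon-free policy with simple regret $O(\sqrt{\lambda/T})$ in every round $T$. Its cumulative regret is $O(\sqrt{\lambda T})$, even against adversarial rewards. Both rates are optimal for every $\boldsymbol q$ and $T\ge\lambda$.

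## 1. Introduction

Anyone who runs a complex system must decide which part of it is worth controlling. Causal bandits model this decision by joining sequential experimentation (Robbins, 1952) to causal graphs (Pearl, 2000).

Consider an engineer whose production line is affected by thousands of on/off conditions. They are all logged, but she can afford to fix only one per batch. The logs tell her much about common conditions and little about rare ones, and among so many conditions some will look good by chance. She would like to know how many trial batches she needs. She would also like to know whether she can learn as fast when every batch must be sold.

The draft *Casual Bandits* (Anonymous) poses this problem. Its main theorem bounds the simple regret by $O(\sqrt{(m/T)\log(NT/m)})$ at a horizon $T$ fixed in advance. Lattimore et al. (2016) published that bound together with a lower bound of $\Omega(\sqrt{m/T})$. The draft also states a cumulative regret bound of $\tilde O(m^{1/3}T^{2/3})$ for a different algorithm.

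We improve the main theorem in two directions, using a parameter that satisfies $m/4\le\lambda\le m(2+\log(N/m))$. First, we find the leading constant of the minimax simple regret whenever $m\ll\lambda\ll T$, and attain it without knowing $\boldsymbol q$. Second, we attain the optimal rate in every round with a single policy, which needs no horizon and no observational phase. That policy also has optimal cumulative regret.

Later work extends the simple regret bound to intervention costs and other graphs (Nair et al., 2021; Maiti et al., 2022) and gives gap-dependent versions (Xiong & Chen, 2023). These bounds retain logarithmic factors. Tight logarithmic factors are known for the related problems of expert advice (Kale, 2014; Chase et al., 2025) and grouped feedback (Chen et al., 2023).

For the cumulative regret, Nair et al. (2021) give gap-dependent bounds. Worst-case bounds generally assume that the law of the causes under each action is known (Lu et al., 2020). Under that assumption, the results of McMahan & Streeter (2009) and Eldowa et al. (2024) give $O(\sqrt{mT\log N})$ on our graph, and the adversarial bound of Drazkowski et al. (2026) gives $O(\sqrt{NT})$. Z. Liu et al. (2024) show that in general some knowledge of these laws is necessary. For independent causes we match or improve both bounds without it.

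## 2. Problem Setup

The reward $Y$ has independent parents $X_i\sim\mathrm{Bernoulli}(q_i)$, $1\le i\le N$. An arm $a=(i,j)$ stands for the intervention $do(X_i=j)$, and $\mathcal A$ is the set of $2N$ arms. Write $x_a=\mathbb 1\{x_i=j\}$ and $p_a=\mathrm P\{X_i=j\}$.

In round $t$ the learner picks $A_t\in\mathcal A\cup\{do()\}$. The variables it has not set are drawn afresh, and it observes $X_t\in\{0,1\}^N$ and $Y_t$. Let $P$ be the law of $X$ under $do()$ and $P_a$ its law under $a$. When $p_a>0$,

$$P_a(x)=P(x)\,x_a/p_a. \tag{1}$$

We use three reward models, each contained in the next.

- **Bounded.** The law of $Y_t$ given $X_t$, the action and the past depends only on $X_t$. It is supported on $[0,1]$ and has mean $f(X_t)$.
- **Stationary.** The same, except that $Y_t=f(X_t)+\xi_t$, where $f$ takes values in $[0,1]$ and $\xi_t$ is conditionally centred and 1-subgaussian.
- **Adversarial.** As in the stationary model, but the mean function $f_t$ and the noise law are chosen before round $t$ and may depend on past actions and observations.

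Let $\mu_{t,a}=\mathbb E_{P_a}f_t$. In the first two models we write $\mu_a$ and $\mu^*=\max_a\mu_a$. The simple and cumulative regrets are

$$r_T=\mu^*-\mathbb E\,\mu_{A_T},\qquad R_T=\max_{b\in\mathcal A}\ \mathbb E\sum_{t=1}^T(\mu_{t,b}-\mu_{t,A_t}).$$

Let $s_i=\min\{q_i,1-q_i\}$ and $o_i=s_i/(1-s_i)$, so that $s_i\le o_i\le 2s_i\le1$. The parameter of the draft is

$$m=\min\{k\in\{1,2,\dots\}:\ |\{i:s_i<1/k\}|\le k\}.$$

Ours is the unique solution of

$$\lambda=G(\lambda),\qquad\text{where } G(\nu)=\sum_{i=1}^Ne^{-\nu o_i}.$$

Roughly, after $\lambda$ observations there remain $\lambda$ arms that have never been seen. We set $\beta=(m/\lambda)^{1/3}$. Throughout, $C$ and $c$ are positive universal constants that may change between occurrences.

Since $G$ is nonincreasing,

$$\min\{\nu,G(\nu)\}\le\lambda\le\max\{\nu,G(\nu)\}\qquad\text{for all }\nu\ge0. \tag{2}$$

If $m\ge2$, minimality gives at least $m$ variables with $s_i<2/m$, so $G(m/4)\ge m/e$. Also $G(1/2)>1/2$, $G(\nu)\le m+Ne^{-\nu/m}$, and $2p_{(i,j)}\ge o_i$. Hence

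$$\max\Big\{\frac12,\frac m4\Big\}\le\lambda\le m\Big(2+\log\frac Nm\Big),\qquad \sum_{a\in\mathcal A}e^{-2\lambda p_a}\le2\lambda. \tag{3}$$

**Remark 1.** The bounded model contains that of Lattimore et al. (2016). The stationary model is that of the draft with a bound on $f$ added. Some bound is necessary. Take $N\ge2$ and $q_i=1/2$, and let $f$ be $M$ times the indicator of either the all-ones or the all-zeros vector. With probability at least $2^{-T}$ neither vector is seen, so the worst-case regret grows linearly in $M$.

## 3. Upper Bounds on the Simple Regret

By (1), one observational sample estimates all common arms at once. As in the draft, we follow observation by direct trials of the rare arms.

Our change is to use observation only to build a shortlist of $O(m)$ arms, which includes the best-looking common arms. Misleading estimates then do harm only if there are enough of them to fill the list. When $m\ll\lambda$, the list can be searched with a vanishing fraction of the budget. Screening before a cheap final stage was used to obtain sharp constants for ordinary bandits by Hassidim et al. (2020).

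We use MOSS as a subroutine. On $K$ arms with rewards in $[0,1]$, its expected regret over $n$ rounds is at most $49\sqrt{Kn}$ (Audibert & Bubeck, 2009).

**Algorithm 1** Observe and Shortlist

**Input:** $T,N$

1. Play $do()$ for $\lceil T/2\rceil$ rounds and let $\tilde{\boldsymbol q}$ be the empirical frequencies. Let $\delta$ be the largest power of two not exceeding $\beta(\tilde{\boldsymbol q})/4$. If $\delta T<4$, play arbitrarily from now on.
2. Continue with $do()$ up to round $n=\lceil(1-\delta)T\rceil$. From all $n$ rounds compute $\hat{\boldsymbol q}$, $\hat s_i$ and $\hat m=m(\hat{\boldsymbol q})$. Let $\hat\mu_a$ be the average reward over the rounds with $X_{t,a}=1$.
3. Let $\mathcal K_n$ contain both arms of each variable with $\hat s_i<1/\hat m$. Add the $16\hat m$ remaining arms with the largest $\hat\mu_a$, or all of them if there are fewer.
4. Run MOSS on $\mathcal K_n$ in rounds $n+1,\dots,T-1$.
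5. In round $T$, repeat the action of a uniformly chosen round of step 4.

**Theorem 2.** *In the bounded model, for all $\boldsymbol q$ and $T$, Algorithm 1 satisfies*

$$r_T\le\Big(1+C\Big(\frac m\lambda\Big)^{1/3}+C\,\frac\lambda T\Big)\sqrt{\frac{\lambda}{2T}}.$$

Since $r_T\le1$ and $m\le4\lambda$, this always gives $r_T=O(\sqrt{\lambda/T})$. Theorem 5 shows that the leading constant is optimal. For example, suppose $q_i=s\le1/2$ for all $i$, $Ns\to\infty$ and $T/\lambda\to\infty$. Then the minimax simple regret is asymptotic to

$$\sqrt{\frac{(1-s)\log(Ns)}{2sT}}.$$

*Proof.* We may assume $T\ge192\lambda$, as otherwise the bound exceeds 1 for large enough $C$. Draw the observational sample in advance, so that $\mathcal K_n$ is defined for every deterministic $n$. Lemmas 7 and 8 in the supplementary material give two facts for each $n\ge96\lambda$.

- There is an event $\mathcal E_n$ of probability at least $1-Cm/n$ on which the estimates from $n$ observations satisfy $m/4\le\hat m\le2m$ and $\lambda/48\le\lambda(\hat{\boldsymbol q})\le9\lambda$.
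- There is a number $\epsilon_n\le\sqrt{\lambda/(2n)}+C\sqrt{m/n}+C(\lambda/n)^{3/2}$ such that $\Xi_n=(\mu^*-\max_{a\in\mathcal K_n}\mu_a-\epsilon_n)_+$ has mean at most $C\sqrt{m/n}$.

On $\mathcal E_{\lceil T/2\rceil}$ we have $\beta(\tilde{\boldsymbol q})^3/\beta^3\in[1/36,96]$. So $\delta$ lies in a deterministic set of at most five numbers, each between $c\beta$ and $\min\{C\beta,1/4\}$.

Fix such a $\delta$ and the corresponding $n$. On $\mathcal E_n$ the shortlist has at most $36m$ arms. If $\delta T\ge4$, step 4 lasts at least $\delta T/2$ rounds. Given the observations, the expected gap of the last action is then at most $\epsilon_n+\Xi_n+C\sqrt{m/(\delta T)}$. If $\delta T<4$ this bound is trivial. Therefore

$$r_T\le\max_\delta\Big[\epsilon_n+C\sqrt{\frac m{\delta T}}\Big]+\sum_\delta\big[\mathbb E\,\Xi_n+\mathrm P(\mathcal E_n^c)\big]+\mathrm P(\mathcal E^c_{\lceil T/2\rceil}).$$

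The terms outside the maximum total at most $C\sqrt{m/T}\le C\beta\sqrt{\lambda/T}$. Inside it, use $n^{-1/2}\le(1+\delta)T^{-1/2}$ and $\sqrt{m/\delta}\le C\beta\sqrt\lambda$. □

## 4. Upper Bound on the Cumulative Regret

Algorithm 1 has a guarantee only in its last round. To do well in every round, the learner must get its information from interventions that are themselves good. The draft notes that setting one variable is informative about the others, but its algorithms do not use this. Ours does.

We first suppose that an estimate $\hat{\boldsymbol p}$ of $(p_a)$ is given. Arm $a$ receives its own learning rate $\rho_a$ and a weight of the Bose–Einstein form $\rho_a/(e^{\rho_az}-1)$. This behaves like exponential weights for large $z$ and like the log-barrier for small $z$.

The normalisation follows Audibert & Bubeck (2009). Individual learning rates appear in Gaillard et al. (2014), and a different combination of entropy and log-barrier in Bubeck et al. (2018). The loss estimates combine those of EXP4 (Auer et al., 2002) with implicit exploration (Kocák et al., 2014).

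**Algorithm 2** Shared Weights

**Input:** horizon $n$ and $\hat{\boldsymbol p}\in[0,1]^{\mathcal A}$

Let $\gamma$ solve $\gamma=1+\sum_ae^{-\gamma\hat p_a}$. Set

$$S=\{a:\hat p_a\ge1/\gamma\},\qquad\rho_a=\max\{\hat p_a,1/\gamma\},\qquad\eta=\min\{1,\sqrt{\gamma/n}\},\qquad L_{0,a}=0.$$

For $t=1,\dots,n$:

1. Find the $\nu_t>-\min_aL_{t-1,a}$ for which the numbers
$$\pi_{t,a}=\frac{\rho_a}{\exp(\rho_a(\nu_t+L_{t-1,a}))-1}$$
sum to one. Play $A_t\sim\pi_t$.
2. Set $\ell_t=\max\{1-Y_t,\frac12\log\eta\}$ and $\hat W_t(x)=\sum_{a\in S}\pi_{t,a}x_a/\hat p_a$.
3. Set $L_{t,a}=L_{t-1,a}+\eta w_{t,a}\ell_t$, where
$$w_{t,a}=\frac{\mathbb 1\{A_t\in S\}\,X_{t,a}/\hat p_a}{\hat W_t(X_t)+\eta}\ \ (a\in S),\qquad w_{t,a}=\frac{\mathbb 1\{A_t=a\}}{\pi_{t,a}+\eta\rho_a}\ \ (a\notin S).$$

**Theorem 3.** *In the adversarial model, Algorithm 2 with $n=T$ and $\hat p_a=p_a$ satisfies $R_T\le C\sqrt{\lambda T}$.*

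Now let $\boldsymbol q$ be unknown. Setting a variable hides its natural value, but at most one variable can be hidden more than half the time. We treat its two arms as rare and estimate the other probabilities from past rounds. We also randomise the restart times of the doubling trick, so that no fixed round is likely to fall near the start of a run.

**Algorithm 3** Shared Weights with Random Restarts

**Input:** $N$

For $k=0,1,2,\dots$:

1. Draw $\sigma_k$ independently and uniformly from $\{2^k,\dots,2^{k+1}-1\}$. Let $h=\lceil2^{k-1}\rceil$.
2. If variable $i$ was left unset in at least $h$ of the rounds before $2^k$, let $\hat p_{(i,j)}$ be the frequency of $j$ in the first $h$ such rounds. Otherwise let $\hat p_{(i,0)}=\hat p_{(i,1)}=0$.
3. In rounds $\sigma_k,\dots,\sigma_{k+1}-1$, follow a fresh copy of Algorithm 2 with inputs $2^{k+2}$ and $\hat{\boldsymbol p}$.

**Theorem 4.** *For every $\boldsymbol q$ and every $T\ge1$, Algorithm 3 satisfies*

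$$r_T\le C\sqrt{\lambda/T}\ \text{ in the stationary model},\qquad R_T\le C\sqrt{\lambda T}\ \text{ in the adversarial model}.$$

The main difficulty is that errors in $\hat{\boldsymbol p}$ bias the loss estimates. A union bound over arms would cost a logarithm. However, the error in $\hat p_a$ matters only in rounds with $X_{t,a}=1$. It is therefore weighted by $p_a$, and (3) controls the weighted sum. Both theorems are proved in the supplementary material.

## 5. Lower Bounds

**Theorem 5.** *For all $\boldsymbol q$ and $T$ and every policy, even one that knows $\boldsymbol q$ and $T$, there is an instance of the bounded model with Bernoulli rewards on which*

$$r_T\ge\max\left\{c\min\Big\{1,\sqrt{\frac\lambda T}\Big\},\ \Big(1-4\Big(\frac m\lambda\Big)^{1/3}-\frac\lambda T\Big)\sqrt{\frac\lambda{2T}}\right\}.$$

*The same statement holds for $R_T/T$.*

The proof combines a cap on the number of pulls, as in Mannor & Tsitsiklis (2004), with the Hölder change of measure used for strong converses (Arimoto, 1973).

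*Proof.* We allow the learner to complete $T$ rounds and then name an action $\hat a$, and we bound $\mu^*-\mathbb E\mu_{\hat a}$ from below. Naming $A_T$ gives $r_T$. Naming a uniformly chosen past action gives $R_T/T$ (Bubeck et al., 2009). Relabel values so that $q_i=s_i$, and include the learner's random seed in the initial $\sigma$-field.

*The instances.* Fix $\alpha\in(0,1]$ and $\nu>0$, and put

$$v=\frac{\nu}{(1+\alpha)T},\qquad\epsilon=\sqrt{\frac v{2+4v}}<\frac12,\qquad H=\lfloor T/\nu\rfloor.$$

Under $\mathbb P_0$, let $f\equiv1/2$. Under $\mathbb P_i$, let $f(x)=1/2+\epsilon$ if $x_i=1$ and $f(x)=1/2-\epsilon o_i$ otherwise. Then $(i,1)$ has mean $1/2+\epsilon$ and every other action has mean at most $1/2$. Some instance thus has regret at least $\epsilon(1-\varphi)$, where $\varphi=\min_i\mathbb P_i\{\hat a=(i,1)\}$.

*Change of measure.* Let $\theta_i$ be the number of rounds completed before the $(H+1)$th intervention on variable $i$, or $T$ if there is none. This is a stopping time, and the event $E_i=\{\theta_i<T\}\cup\{\hat a=(i,1)\}$ is determined at that time. On every trajectory,

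$$\sum_i\mathbb 1_{E_i}\le1+\frac T{H+1}\le1+\nu.$$

The likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ is $Z_t=\prod_{\tau\le t}(1+u_\tau(2Y_\tau-1))$, where $u_\tau=2f(X_\tau)-1$ for the $f$ of $\mathbb P_i$. Note that $|u_\tau|\le2\epsilon$. Since $|\binom{1+\alpha}k|\le\binom{1+\alpha}2$ for $k\ge2$, the binomial series gives

$$\frac{(1+u_\tau)^{1+\alpha}+(1-u_\tau)^{1+\alpha}}2\le1+\frac{\alpha(1+\alpha)u_\tau^2}{2(1-4\epsilon^2)}=1+\frac{\alpha\nu}T\cdot\frac{u_\tau^2}{4\epsilon^2}.$$

The conditional mean of $u_\tau^2/(4\epsilon^2)$ is $o_i$ when variable $i$ is left unset, and at most 1 otherwise. Let $N_i(t)$ count the interventions on variable $i$ up to round $t$. Then $Z_t^{1+\alpha}\exp(-\alpha\nu(o_it+N_i(t))/T)$ is a $\mathbb P_0$-supermartingale. Optional stopping gives $\mathbb E_0Z_{\theta_i}^{1+\alpha}\le e^{\alpha(\nu o_i+1)}$.

Hölder's inequality, applied to $\mathbb P_i(E_i)=\mathbb E_0[Z_{\theta_i}\mathbb 1_{E_i}]$, now gives $\mathbb P_0(E_i)\ge\varphi^{1+1/\alpha}e^{-\nu o_i-1}$. Summing over $i$,

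$$\varphi^{1+1/\alpha}\le\frac{e(1+\nu)}{G(\nu)}. \tag{4}$$

*The sharp bound.* We may assume $\beta<1/4$ and $\lambda<T$, so $\lambda>64m$. Take $\alpha=\beta$ and $\nu=(1-\beta)\lambda$. All but at most $m$ variables have $o_i\ge1/m$, so

$$G(\nu)\ge e^{\beta\lambda/m}(\lambda-m)=e^{1/\beta^2}(\lambda-m).$$

By (4), $\varphi^{2/\beta}\le3e^{-1/\beta^2}$. Hence $\varphi\le3^{1/8}e^{-1/(2\beta)}\le3^{1/8}\cdot2\beta/e\le\beta$. Since $v=\frac{1-\beta}{1+\beta}\cdot\frac\lambda T$, we have $\epsilon\ge(1-\beta)(1-\lambda/T)\sqrt{\lambda/(2T)}$. The second term of the maximum follows.

*The general bound.* If $\lambda\ge20$, take $\alpha=1$ and $\nu=\lambda/20$. Then $G(\nu)\ge\lambda$, so (4) gives $\varphi^2\le e/10$, while $\epsilon\ge c\min\{1,\sqrt{\lambda/T}\}$.

If $\lambda<20$, use instead the two functions $1/2\pm\epsilon(2x_1-1)$ with $\epsilon=1/(8\sqrt T)$. The two gaps of any action sum to $2\epsilon$. The relative entropy between the two laws of the history is at most $18T\epsilon^2$, so by Pinsker's inequality their total variation distance is at most $3/8$. One of the two regrets is therefore at least $5\epsilon/8\ge c\sqrt{\lambda/T}$. □

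**Corollary 6.** *Fix $\boldsymbol q$ and $T\ge\lambda$. In the bounded model the minimax simple regret is*

$$\big(1+O((m/\lambda)^{1/3}+\lambda/T)\big)\sqrt{\lambda/(2T)}.$$

*In the bounded and stationary models it is $\Theta(\sqrt{\lambda/T})$. In all three models the minimax cumulative regret is $\Theta(\sqrt{\lambda T})$. All these bounds are attained without knowledge of $\boldsymbol q$.*

## 6. Discussion

The parameters $m$ and $\lambda$ measure different things. The first counts the arms that must be tried directly. The second also accounts for common arms that look good by chance. When $\lambda\gg m$, these chance effects determine the regret to first order, and knowing $\boldsymbol q$ gives no first-order advantage. When $\lambda=O(m)$, our results determine the regret only up to a universal constant.

Theorem 4 shows that the simple and cumulative objectives do not conflict in the worst case, beyond constants. It also shows that $do()$ is dispensable, since Algorithm 3 never plays it.

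The per-round guarantee is in expectation, including over the restart times. It is weaker in kind than the high-probability uniform last-iterate guarantee that J. Liu et al. (2024) study for ordinary bandits. We have not optimised the constants denoted by $C$.

## 7. Future Open Questions

- What is the leading constant of the simple regret when $\lambda/m$ stays bounded?
- Is the minimax cumulative regret in the bounded model asymptotic to $\sqrt{\lambda T/2}$ when $m\ll\lambda\ll T$? Theorem 5 gives the lower bound.
- Can Algorithm 3 be modified to have logarithmic gap-dependent regret as well?

## 8. Conclusion

The solution of $\lambda=\sum_ie^{-\lambda o_i}$ governs learning with independent causes. It gives the optimal rate for both regrets at every $\boldsymbol q$, and the exact constant for the simple regret when $m\ll\lambda\ll T$.

## References

Anonymous. Casual Bandits. Preliminary manuscript.

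Arimoto, S. On the converse to the coding theorem for discrete memoryless channels. *IEEE Transactions on Information Theory*, 1973.

Audibert, J.-Y. and Bubeck, S. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

Bubeck, S., Munos, R., and Stoltz, G. Pure exploration in multi-armed bandits problems. *ALT*, 2009.

Bubeck, S., Cohen, M., and Li, Y. Sparsity, variance and curvature in multi-armed bandits. *ALT*, 2018.

Chase, Z., Ito, S., and Mehalel, I. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257, 2025.

Chen, H., He, Y., and Zhang, C. On interpolating experts and multi-armed bandits. arXiv:2307.07264, 2023.

Drazkowski, H., Lee, W.-C., Orabona, F., and Seldin, Y. Best-of-both-worlds causal bandits with mediator feedback. arXiv:2612.48989, 2026.

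Eldowa, K., Cesa-Bianchi, N., Metelli, A. M., and Restelli, M. Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282, 2024.

Gaillard, P., Stoltz, G., and van Erven, T. A second-order bound with excess losses. *COLT*, 2014.

Hassidim, A., Kupfer, R., and Singer, Y. An optimal elimination algorithm for learning a best arm. *NeurIPS*, 2020.

Kale, S. Multiarmed bandits with limited expert advice. *COLT*, 2014.

Kocák, T., Neu, G., Valko, M., and Munos, R. Efficient learning by implicit exploration in bandit problems with side observations. *NeurIPS*, 2014.

Lattimore, F., Lattimore, T., and Reid, M. Causal bandits: Learning good interventions via causal inference. *NeurIPS*, 2016.

Liu, J., Li, Y., Wang, R., and Yang, L. Uniform last-iterate guarantee for bandits and reinforcement learning. arXiv:2402.12711, 2024.

Liu, Z., Attias, I., and Roy, D. Causal bandits: The Pareto optimal frontier of adaptivity, a reduction to linear bandits, and limitations around unknown marginals. *ICML*, 2024.

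Lu, Y., Meisami, A., Tewari, A., and Yan, W. Regret analysis of bandit problems with causal background knowledge. *UAI*, 2020.

Maiti, A., Nair, V., and Sinha, G. A causal bandit approach to learning good atomic interventions in presence of unobserved confounders. *UAI*, 2022.

Mannor, S. and Tsitsiklis, J. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 2004.

McMahan, H. B. and Streeter, M. Tighter bounds for multi-armed bandits with expert advice. *COLT*, 2009.

Nair, V., Patil, V., and Sinha, G. Budgeted and non-budgeted causal bandits. *AISTATS*, 2021.

Pearl, J. *Causality: Models, Reasoning and Inference*. Cambridge University Press, 2000.

Robbins, H. Some aspects of the sequential design of experiments. *Bulletin of the AMS*, 1952.

Xiong, N. and Chen, W. Combinatorial pure exploration of causal bandits. *ICLR*, 2023.

## Supplementary Material

If $h\hat p\sim\mathrm{Binomial}(h,p)$ and $\theta\ge0$, then $1-e^{-y}\ge y-y^2/2$ gives

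$$\mathbb Ee^{-\theta\hat p}\le\exp\big(-hp(1-e^{-\theta/h})\big)\le\exp\Big(-\theta p+\frac{\theta^2p}{2h}\Big). \tag{5}$$

### A. Lemmas for Theorem 2

Fix a deterministic $n\ge96\lambda$. In this section, hats denote quantities computed from $n$ observational rounds.

**Lemma 7.** *The event $\mathcal E_n=\{m/4\le\hat m\le2m,\ \lambda/48\le\hat\lambda\le9\lambda\}$ has probability at least $1-Cm/n$.*

*Proof.* Call variable $i$ distorted if $s_i\ge1/m$ and $|\hat s_i-s_i|>s_i/2$. Since $|\hat s_i-s_i|\le|\hat q_i-q_i|$, the Chernoff bound shows that this has probability at most

$$2e^{-ns_i/12}\le2e^{-n/(24m)}e^{-\lambda o_i}.$$

By Markov's inequality, more than $m$ variables are distorted with probability at most $2(\lambda/m)e^{-n/(24m)}\le Cm/n$. Otherwise all but at most $2m$ variables satisfy $\hat s_i\ge1/(2m)$ and $o_i/4\le\hat o_i\le4o_i$. In that case

$$\hat m\le2m,\qquad\hat G(4\lambda)\le\lambda+2m\le9\lambda,\qquad\hat G(\lambda/4)\ge\lambda-2m.$$

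The bound $\hat m\ge m/4$ is trivial if $m\le4$. Otherwise fix $m$ variables with $s_i<2/m$. By Chebyshev's inequality, each has $\hat s_i\ge4/m$ with probability at most $m/(2n)$. So with probability at least $1-m/n$, more than $m/2$ of them have $\hat s_i<4/m$. This forces $\hat m>m/4$.

On both events, (2) gives $\hat\lambda\le9\lambda$. It also gives $\hat\lambda\ge\lambda/4$ if $\lambda\ge3m$. If $\lambda<3m$, then (3) gives $\hat\lambda\ge\hat m/4\ge m/16\ge\lambda/48$. □

**Lemma 8.** *There is a number $\epsilon_n\le\sqrt{\lambda/(2n)}+C\sqrt{m/n}+C(\lambda/n)^{3/2}$ such that*

$$\mathbb E\big(\mu^*-\max_{a\in\mathcal K_n}\mu_a-\epsilon_n\big)_+\le C\sqrt{m/n}.$$

*Proof.* Define

$$\nu_0=\lambda+\sqrt{m\lambda}\le3\lambda,\qquad\nu=\nu_0(1+32\nu_0/n)\le2\nu_0,\qquad\epsilon_n=\sqrt{\nu/(2n)}.$$

Then $\nu-8\nu^2/n\ge\nu_0$. Also $\sqrt\nu\le(\sqrt\lambda+\sqrt m/2)(1+48\lambda/n)$, which gives the stated bound on $\epsilon_n$.

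*Removing the common error.* For $a=(i,j)$, let $\bar a=(i,1-j)$ and $e_a=\hat\mu_a-\mu_a$. Put

$$U_a=(1-\hat p_a)(e_a-e_{\bar a}),\qquad V_i=(\hat q_i-q_i)(\mu_{(i,1)}-\mu_{(i,0)}),$$

except that $U_a=0$ when $\hat s_i<1/(2m)$. The average reward is $\bar Y=\hat p_a\hat\mu_a+(1-\hat p_a)\hat\mu_{\bar a}$, and its expectation is $p_a\mu_a+(1-p_a)\mu_{\bar a}$. So whenever $\hat s_i\ge1/(2m)$,

$$e_a=(\bar Y-\mathbb E\bar Y)+U_a-V_i. \tag{6}$$

The functions $(x_i-q_i)/\sqrt{q_i(1-q_i)}$ with $0<q_i<1$ are orthonormal under $P$. Their inner products with $f$ are $\sqrt{q_i(1-q_i)}(\mu_{(i,1)}-\mu_{(i,0)})$. Bessel's inequality gives $\sum_i\mathbb EV_i^2\le1/n$, and hence $\mathbb E\max_i|V_i|\le n^{-1/2}$.

*The tails of $U_a$.* Condition on $(X_{t,i})_{t\le n}$ for the single variable $i$, and suppose $\hat s_i\ge1/(2m)$. The rewards are then independent, lie in $[0,1]$, and have means $\mu_{(i,X_{t,i})}$. The variable $U_a$ is a centred linear combination of them. Its squared coefficients sum to $1/(n\hat o_a)$, where $\hat o_a=\hat p_a/(1-\hat p_a)\ge1/(2m)$.

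By Hoeffding's inequality, each tail of $U_a$ at $u\ge0$ has probability at most $e^{-2n\hat o_au^2}$. Integrating, and using $(\epsilon_n+y)^2\ge\epsilon_n^2+y^2$ for $y\ge0$, we get

$$\mathbb E|U_a|\le2\sqrt{m/n},\qquad\mathbb E(U_a-\epsilon_n)_+\le\sqrt{m/n}\ \mathbb Ee^{-\nu\hat o_a}.$$

If $p_a=s_i$, convexity gives $\hat o_a\ge o_i+(\hat p_a-s_i)/(1-s_i)^2$. By (5) with $\theta=\nu/(1-s_i)^2\le4\nu$,

$$\mathbb Ee^{-\nu\hat o_a}\le\exp(-\nu o_i+8\nu^2s_i/n)\le e^{-\nu_0o_i}.$$

The same bound holds if $p_a=1-s_i$, because $\hat p_a$ is then stochastically larger. Let $B$ be the set of arms of variables with $s_i\ge1/m$. Since $y^2e^{-y}\le1$ for $y\ge0$,

$$\sum_{a\in B}\mathbb E(U_a-\epsilon_n)_+\le2\lambda e^{-\sqrt{\lambda/m}}\sqrt{m/n}\le2m\sqrt{m/n}.$$

*The shortlist.* Fix an optimal arm $a^*$. Suppose $\mathcal E_n$ holds and $a^*\notin\mathcal K_n$. Then step 3 added $16\hat m\ge4m$ arms with $\hat\mu_a\ge\hat\mu_{a^*}$, and at least $2m$ of them lie in $B$. Equation (6) applies to these arms and to $a^*$, so each satisfies

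$$\mu^*-\mu_a\le e_a-e_{a^*}\le U_a+|U_{a^*}|+2\max_i|V_i|.$$

Averaging over them,

$$\mu^*-\max_{a\in\mathcal K_n}\mu_a-\epsilon_n\le\frac1{2m}\sum_{a\in B}(U_a-\epsilon_n)_++|U_{a^*}|+2\max_i|V_i|.$$

This inequality is trivial when $a^*\in\mathcal K_n$. Its right side is nonnegative and has mean at most $5\sqrt{m/n}$. The complement of $\mathcal E_n$ contributes at most $Cm/n\le C\sqrt{m/n}$. □

### B. Proof of Theorem 3

Write $\ell^-=\max\{-\ell,0\}$ and $g_t=1-\sum_a\pi_{t,a}w_{t,a}$. Explicitly,

$$g_t=\frac\eta{\hat W_t(X_t)+\eta}\ \text{ if }A_t\in S,\qquad g_t=\frac{\eta\rho_a}{\pi_{t,a}+\eta\rho_a}\ \text{ if }A_t=a\notin S.$$

Since $\rho_a=\hat p_a$ on $S$, substitution in each case gives

$$\eta\rho_aw_{t,a}\le1,\qquad\sum_a\pi_{t,a}w_{t,a}\le1,\qquad\eta\sum_a\pi_{t,a}\rho_aw_{t,a}^2\le g_t. \tag{7}$$

**Lemma 9.** *For every arm $b$ and every $n'\le n$, on every trajectory of Algorithm 2,*

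$$\sum_{t\le n'}(\ell_t-w_{t,b}\ell_t)\le\frac{3\gamma}\eta+\sum_{t\le n'}\Big(g_t\ell_t+(g_t+\eta)\ell_t^2e^{2\ell_t^-}\Big).$$

*Proof.* For $z>0$ let $\phi_a(z)=\log(1-e^{-\rho_az})$. This function is negative and concave. Its derivative $\rho_a/(e^{\rho_az}-1)$ decreases from $\infty$ to $0$. So $\nu_t$ is well defined, and at $L=L_{t-1}$ it attains the maximum in

$$F(L)=\max_{\nu>-\min_aL_a}\Big\{\sum_a\phi_a(\nu+L_a)-\nu\Big\}.$$

Clearly $F(L)\le L_b$. Taking $\nu=\gamma$ and using $\gamma\rho_a\ge1$ gives $F(0)\ge-\gamma-2\sum_ae^{-\gamma\rho_a}\ge-3\gamma$.

Fix a round and drop its index. Put

$$z_a=\nu_t+L_{t-1,a},\qquad u_a=\eta w_a\ell,\qquad v_a=(1-e^{-\rho_au_a})/\rho_a.$$

Then

$$1-e^{-\rho_a(z_a+u_a)}=(1-e^{-\rho_az_a})(1+\pi_av_a). \tag{8}$$

By (7), $\rho_au_a\ge-\ell^-$. Taylor's theorem then gives $|v_a|\le|u_a|e^{\ell^-}$ and $v_a\ge u_a-\frac12\rho_au_a^2e^{\ell^-}$. The clipping of $\ell$ ensures that

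$$\pi_av_a\ge-\eta\ell^-e^{\ell^-}\ge-\eta e^{2\ell^--1}\ge-1/e.$$

So both sides of (8) are positive, and $\nu_t$ is feasible for $L_t$. Using $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, and then (7),

$$\begin{aligned}F(L_t)-F(L_{t-1})&\ge\sum_a\log(1+\pi_av_a)\\&\ge\sum_a\pi_au_a-e^{2\ell^-}\sum_a(\pi_a\rho_a+\pi_a^2)u_a^2\\&\ge\eta(1-g)\ell-\eta(g+\eta)\ell^2e^{2\ell^-}.\end{aligned}$$

Sum over rounds and divide by $\eta$. □

The next lemma allows an inaccurate input. Measure its error by

$$D=\inf_{\epsilon\ge0}\Big\{\epsilon+\sum_a\big(\hat p_a-(1+\epsilon)p_a\big)_+\Big\},\qquad d_b=\begin{cases}(1-\hat p_b/p_b)_+&b\in S,\\0&b\notin S.\end{cases}$$

**Lemma 10.** *Suppose $p_a>0$ for all $a\in S$. In the adversarial model, for every arm $b$ and every $n'\le n$, Algorithm 2 satisfies*

$$\mathbb E\sum_{t\le n'}(\mu_{t,b}-\mu_{t,A_t})\le C\sqrt{\gamma n}+Cn(D+d_b).$$

*Proof.* The left side is at most $n$, so we may assume $\gamma\le n$, $D\le1$ and $d_b\le1/2$. Let $\mathbb E_t$ denote expectation given the history before round $t$, including the choice of reward law for that round.

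*Noise and clipping.* We have $\ell_t^-\le|\xi_t|$ and $|\ell_t|\le1+|\xi_t|\le e^{|\xi_t|}$. Also

$$0\le\ell_t-(1-Y_t)\le\big(|\xi_t|+\tfrac12\log\eta\big)_+\le\eta e^{2|\xi_t|}.$$

By subgaussianity, the conditional mean of $e^{4|\xi_t|}$ is at most $\kappa=2e^8$. Hence

$$\mathbb E_t[\ell_t^2e^{2\ell_t^-}\mid A_t,X_t]\le\kappa,\qquad0\le\mathbb E_t[\ell_t\mid A_t,X_t]-(1-f_t(X_t))\le\kappa\eta. \tag{9}$$

The nonnegative quantities $g_t$ and $w_{t,a}$ depend only on the history, $A_t$ and $X_t$.

*The mean of $g_t$.* Let $W_t(x)=\sum_{a\in S}\pi_{t,a}x_a/p_a$. By (1), the event $\{A_t\in S,X_t=x\}$ has conditional probability $P(x)W_t(x)$. Define

$$M(x)=\max\Big\{1,\ \max_{a\in S}x_a\hat p_a/p_a\Big\}.$$

Then $W_t\le M\hat W_t$. For every $\epsilon\ge0$,

$$M(x)\le1+\epsilon+\sum_{a\in S}x_a(\hat p_a/p_a-1-\epsilon)_+, \tag{10}$$

so $\mathbb E_PM\le1+D$. Each arm outside $S$ contributes at least $1/e$ to the sum defining $\gamma$, so $\sum_{a\notin S}\rho_a\le e$. Therefore

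$$\mathbb E_tg_t\le\eta\,\mathbb E_PM+\eta\sum_{a\notin S}\rho_a\le5\eta. \tag{11}$$

*The comparator.* If $b\notin S$, then (9) gives $\mathbb E_t[w_{t,b}\ell_t]\le1-\mu_{t,b}+\kappa\eta$.

If $b\in S$, define $M_b$ like $M$ but omitting $a=b$. For $a\ne b$, the probability $P_b\{x_a=1\}$ is either $p_a$ or $0$. So the analogue of (10) gives $\mathbb E_{P_b}M_b\le1+D$. When $x_b=1$ we have $(p_b/\hat p_b)M(x)\le M_b(x)/(1-d_b)$, and the right side is at least 1. By (1) and (9),

$$\begin{aligned}\mathbb E_t[w_{t,b}\ell_t]&\le\sum_xP(x)\frac{x_b}{\hat p_b}\cdot\frac{W_t(x)}{\hat W_t(x)+\eta}\,(1-f_t(x)+\kappa\eta)\\&\le\mathbb E_{P_b}\Big[\frac{M_b}{1-d_b}(1-f_t+\kappa\eta)\Big]\\&\le1-\mu_{t,b}+\kappa\eta+2(1+\kappa)(D+d_b).\end{aligned}$$

Finally, (9) gives $\mathbb E_t\ell_t\ge1-\mathbb E_t\mu_{t,A_t}$. Take expectations in Lemma 9 and apply (9) and (11). The regret is at most $3\gamma/\eta+Cn(\eta+D+d_b)$, and $\eta=\sqrt{\gamma/n}$. □

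*Proof of Theorem 3.* With $\hat p_a=p_a$ we have $D=d_b=0$. As in (2), $\gamma\le\max\{\nu,1+\sum_ae^{-\nu\hat p_a}\}$ for every $\nu\ge0$. Taking $\nu=2\lambda$ and using (3) gives $\gamma\le4\lambda$. Now apply Lemma 10. □

### C. Proof of Theorem 4

**Lemma 11.** *Fix the restart times and a run $k$ of Algorithm 3 with $h\ge24\lambda$. For every arm $b$, the input of that run satisfies*

$$\mathbb E\gamma\le12\lambda,\qquad\mathbb ED\le7\sqrt{\lambda/h},\qquad\mathbb Ed_b\le\sqrt{12\lambda/h}.$$

*Proof.* Give each variable an infinite i.i.d. stack of values, and use the next value whenever the variable is left unset. This does not change the law of the game. Let $\bar p_a$ be the frequency of $a$ among the first $h$ values of its stack. Then $h\bar p_a\sim\mathrm{Binomial}(h,p_a)$, whatever the learner does.

There are $2h-1$ rounds before round $2^k$. A variable left unset in fewer than $h$ of them was set in at least $h$, so there is at most one such variable. Thus $\hat p_a=\bar p_a$, except for at most two arms where $\hat p_a=0$.

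By (5) with $\theta=4\lambda$, and then (3),

$$\mathbb E\gamma\le4\lambda+3+\sum_a\mathbb Ee^{-4\lambda\bar p_a}\le4\lambda+3+\sum_ae^{-2\lambda p_a}\le12\lambda.$$

Next take $\epsilon=\sqrt{24\lambda/h}\le1$. The Chernoff bound gives $\mathrm P\{\bar p_a>(1+\epsilon)p_a\}\le e^{-8\lambda p_a}$. By the Cauchy–Schwarz inequality and $\sqrt y\,e^{-2y}\le1$,

$$\mathbb E\big(\bar p_a-(1+\epsilon)p_a\big)_+\le\sqrt{p_a/h}\ e^{-4\lambda p_a}\le\frac{e^{-2\lambda p_a}}{\sqrt{\lambda h}}.$$

Since $\hat p_a\le\bar p_a$, summing with (3) gives $\mathbb ED\le\epsilon+2\sqrt{\lambda/h}\le7\sqrt{\lambda/h}$.

Finally, $d_b>0$ implies $p_b>\hat p_b=\bar p_b\ge1/\gamma$. In that case $d_b\le|\bar p_b-p_b|\sqrt{\gamma/p_b}$. The Cauchy–Schwarz inequality gives $\mathbb Ed_b\le\sqrt{\mathbb E\gamma/h}$. □

*Proof of Theorem 4.* Fix the restart times and an arm $b$. Almost surely $\hat p_a>0$ implies $p_a>0$, so Lemma 10 applies to each run, conditionally on the history at its start.

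We claim that any fixed prefix of run $k$, of length at most $2^{k+2}$, has expected regret at most $C\sqrt{\lambda2^k}$ against $b$. If $h\ge24\lambda$, this follows from Lemmas 10 and 11. Otherwise $2^{k+2}\le8h<192\lambda$, and the trivial bound $2^{k+2}$ suffices. Only runs with $2^k\le T$ start by round $T$. Summing over them gives $R_T\le C\sqrt{\lambda T}$.

Now consider the stationary model, with the restart times random. The input of run $k$ depends only on rounds before $2^k$, so it is independent of $(\sigma_k,\sigma_{k+1})$. Given that input, stationarity implies that the law of the run does not depend on when it starts.

Let $\Delta_k(u)\ge0$ be the expected gap of the $u$th action of this run if it is never interrupted. The claim above gives $\sum_{u\le2^{k+2}}\Delta_k(u)\le C\sqrt{\lambda2^k}$. The contribution of run $k$ to $r_T$ is therefore

$$\sum_{s\le T}\mathrm P\{\sigma_k=s,\ \sigma_{k+1}>T\}\,\Delta_k(T-s+1)\le2^{-k}\sum_{u\le2^{k+2}}\Delta_k(u)\le C\sqrt{\lambda2^{-k}}.$$

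Round $T$ can belong to run $k$ only if $T/4<2^k\le T$. There are at most two such $k$, so $r_T\le C\sqrt{\lambda/T}$. □
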